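\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}

\title{\bf On the Exact Error Floor of Federated Learning\\ Under Noisy Parameter Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated and decentralized learning over noisy channels, a client often computes its gradient at a corrupted copy of the model. Analyses of particular methods suggest that this is far more harmful than corrupting the gradient. This paper proves the separation for all algorithms and determines its size. Consider $L$-smooth non-convex losses, stochastic gradients, and unobserved zero-mean parameter noise of variance $D^2$. As $D\to0$, the smallest squared gradient norm that can be guaranteed, with any number of rounds and clients, is asymptotic to $\frac{4}{\pi^2}L^2D^2$ if the noise law is known and to $L^2D^2$ if it is not. The first value is attained by running SGD and then adding a randomly scaled noise sample to its output. For Gaussian noise in dimension $d$, the minimax error after $T$ rounds has order $L^2D^2\min\{1,d/\log T\}$, apart from a polynomially decaying term. In fixed dimension, the error can be driven to zero exactly when the characteristic function of the noise has no zero.
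\end{abstract}

\section{Introduction}
Training data are increasingly held by phones, vehicles and sensors that cannot pool them. Federated Learning (FL) and Decentralized Federated Learning (DFL) train a common model by exchanging parameters or gradients, often over links that add noise. Noise on a gradient enters linearly and can be averaged out. Noise on a parameter vector first passes through the nonlinear map $\nabla f$, so averaging leaves a bias. That bias is a convolution with the noise law, and one might hope to remove it by better processing. We ask how much of it any algorithm can remove, and at what cost.

\subsection{Related work}
Chellapandi, Upadhyay, Hashemi and \.Zak \cite{source} compare three DFL methods. FedNDL1 and FedNDL2 evaluate gradients at noisy parameters, and their error bounds grow with $T$. FedNDL3 exchanges noisy gradients and, under an additional assumption on the consensus error, has a noise term of order $T^{-1/2}$; see also \cite{nmut}. These authors conclude that parameters are the more fragile quantity, and they leave statistical lower bounds as future work. Server-assisted FL shows the same asymmetry between downlink and uplink noise \cite{amiri,wei,upadhyay}, and a noise floor appears in recent over-the-air analyses \cite{airplan}. All of these are upper bounds for specified methods, as are the general bounds for biased SGD \cite{ajalloeian}. Other methods \cite{srivastava,shah} keep a clean local iterate and attenuate the received noise before any gradient is taken.

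Lower bounds are known for gradient noise \cite{arjevani}, for gradients sent over Gaussian channels \cite{jha}, and for bandwidth limits \cite{tyurin}. In each case the algorithm controls the point at which a gradient is evaluated.

Unobserved errors in a chosen design point are known in statistics as Berkson errors \cite{berkson}. They have been studied for stochastic approximation \cite{dupac} and for active learning of a threshold \cite{ramdas}. Deconvolution kernels and logarithmic rates under Gaussian errors are classical in density estimation \cite{stefanski,fan}. To our knowledge, the minimax error of smooth optimization under such noise has not been determined.

\subsection{Contribution}
We let an algorithm use everything reported by every client, so our lower bounds hold for every communication graph. We obtain three results.
\begin{enumerate}
\item The optimal constant in the error floor is $4/\pi^2$. It is attained at the usual $(nT)^{-1/2}$ rate with $n$ clients. Without knowledge of the noise law the optimal constant is $1$.
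\item For Gaussian noise, reaching gradient norm $\epsilon\ll LD$ takes $\exp(\Theta(dL^2D^2/\epsilon^2))$ gradient evaluations, up to polynomial factors. Under gradient noise alone, $O(\epsilon^{-4})$ suffice. In high dimension we also obtain an explicit floor that applies directly to FedNDL1, FedNDL2 and their accelerated variants.
\item We characterize the noise laws under which exact convergence is possible.
\end{enumerate}

\section{Problem Statement}
There are $n$ clients, who start from $0$ and seek a stationary point of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d .
\]

\begin{definition}[\textbf{Noisy parameter sharing}]\label{def:model}
In round $t=0,\dots,T-1$, an algorithm chooses a vector $x_i^{(t)}$ for each client $i$ and receives the stochastic gradient
\begin{equation}\label{eq:oracle}
g_i^{(t)}=\widetilde\nabla f_i\big(x_i^{(t)}+\delta_i^{(t)},\,\xi_i^{(t)}\big).
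\end{equation}
It does not observe the channel noise $\delta_i^{(t)}$ or the sample $\xi_i^{(t)}$. After $T$ rounds it outputs $\hat x\in\R^d$. Its choices may be arbitrary randomized functions of all earlier replies.
\end{definition}

Zero-mean noise on the returned gradient is included in the sample $\xi_i^{(t)}$. We write $\mu$ for the law of $\delta_i^{(t)}$. Two algorithms give our upper bounds. Both start from $x^{(0)}=0$, and in both $\tau$ is uniform on $\{0,\dots,T-1\}$.

\subsection{Algorithm 1---SGD with a randomized output}
Send $x^{(t)}$ to every client and set $x^{(t+1)}=x^{(t)}-\frac\eta n\sum_i g_i^{(t)}$. At the end, independently draw $U$ uniformly from $[0,1]$ and $\delta\sim\mu$, and return
\begin{equation}\label{eq:output}
\hat x=x^{(\tau)}+U\delta .
\end{equation}
Only this last step uses the noise law.

\subsection{Algorithm 2---Deconvolved SGD}
Fix a signed measure $\nu$ of mass one and total variation $N$, and let $\chi=d\nu/d|\nu|$ be its sign. In each round draw independent shifts $Y_i\sim|\nu|/N$, send $x^{(t)}+Y_i$ to client $i$, and set
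\[
x^{(t+1)}=x^{(t)}-\frac{\eta N}{n}\sum_{i=1}^n\chi(Y_i)\,g_i^{(t)} .
\]
Return $x^{(\tau)}$. As in \cite{stefanski}, $\nu$ is chosen so that $\nu*\mu$ is close to a point mass.

\subsection{Assumptions}
\begin{assumption}[\textbf{Smoothness}]\label{as1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[\textbf{Bounded variance}]\label{as2}
Samples are independent across clients and rounds. For every $z$, the vector $\widetilde\nabla f_i(z,\xi)$ has mean $\nabla f_i(z)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}[\textbf{Bounded client dissimilarity}]\label{as3}
For every $z$, $\frac1n\sum_i\|\nabla f_i(z)-\nabla f(z)\|^2\le B^2$.
\end{assumption}
\begin{assumption}[\textbf{Noise model}]\label{as4}
The vectors $\delta_i^{(t)}\sim\mu$ are independent of each other and of all other randomness, with $\E\delta=0$ and $\E\|\delta\|^2\le D^2$.
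\end{assumption}

For a known law $\mu$, the minimax error is
\[
\Risk_T(\mu)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E\|\nabla f(\hat x)\|^2,
\]
where the instances satisfy Assumptions \ref{as1}--\ref{as3}.

\begin{remark}
Assumption \ref{as3} is used only for Algorithm 2. The lower bounds in our three theorems use identical clients. Assumption \ref{as1} concerns the mean losses, whereas \cite{source} also takes every sample loss to be $L$-smooth. The instances for Theorem \ref{thm:floor}(c) and Theorem \ref{thm:gauss} meet that stronger condition. Those for Theorem \ref{thm:floor}(b) and Theorem \ref{thm:wiener} do not.
\end{remark}

\section{Convergence Analysis}
Put $\Delta'=\Delta+LD^2/2$ and
\[
\varrho_T=\frac{2L\Delta'}{T}+2\sqrt{\frac{2L\Delta'(\sigma^2+L^2D^2)}{nT}} .
\]

\begin{theorem}[\textbf{Exact error floor}]\label{thm:floor}\leavevmode
\begin{itemize}
\item[(a)] \textbf{Upper bound.} For every $d$ and $\mu$, Algorithm 1 with a suitable constant step size satisfies
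\[
\E\|\nabla f(\hat x)\|^2\le\frac{4}{\pi^2}L^2D^2+2\varrho_T,
\qquad
\E\|\nabla f(x^{(\tau)})\|^2\le L^2D^2+2\varrho_T .
\]
\item[(b)] \textbf{Known noise law.} Let $m\ge1$ be an integer, $\sigma^2\ge4mL^2D^2$ and $\Delta\ge3LD^2$. There is a law $\mu$ on $\R^{2m+3}$ such that, for all $n$ and $T$,
\[
\Risk_T(\mu)\ge\big(1-3m^{-1/3}\big)\frac{4}{\pi^2}L^2D^2 .
\]
\item[(c)] \textbf{Unknown noise law.} Under the conditions of (b), every algorithm on $\R^{3m+3}$ that is not given $\mu$ has error at least $(1-3m^{-1/3})L^2D^2$ for some instance and some $\mu$.
\end{itemize}
\end{theorem}

Thus, for any fixed $L,\Delta,\sigma>0$,
\[
\lim_{T\to\infty}\ \sup_{d,\mu}\ \Risk_T(\mu)=\Big(\frac4{\pi^2}-o(1)\Big)L^2D^2\qquad\text{as }D\to0 .
\]
Gradient noise enters (a) only through the vanishing term $\varrho_T$, while parameter noise leaves a permanent error. Parts (a) and (c) also show that the extra noise in \eqref{eq:output} lowers the worst-case floor of SGD by the factor $\pi^2/4$.

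The law in (b) is a two-point law. The next result treats the standard channel model.

\begin{theorem}[\textbf{Gaussian noise}]\label{thm:gauss}
Let $\mu=\mathcal N(0,D^2I/d)$ and $\Delta\ge50LD^2$.
\begin{itemize}
\item[(a)] \textbf{Floor in high dimension.} For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $d\ge1/c_\alpha$ and $nT\le e^{c_\alpha d}$, then
\[
\Risk_T(\mu)\ge(1-\alpha)\frac{L^2D^2}{(e-1)^2},
\]
even when $\sigma=0$. The bound remains valid if $\nabla f(0)$ is given and every noise vector is disclosed after its query. The noise may also be correlated across clients, provided that each noise vector, given the past, is centered isotropic Gaussian with variance at least $D^2$.
\item[(b)] \textbf{Minimax rate.} If $\sigma\ge LD$, then for all $d,n,T$ and absolute constants $c,C>0$,
\[
c\,\frac{d\,L^2D^2}{d+\log(nT)}\ \le\ \Risk_T(\mu)\ \le\ C\,\frac{d\,L^2D^2}{d+\log T}+C\,\frac{L\Delta+\sigma^2+B^2}{T^{1/4}} .
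\]
\end{itemize}
\end{theorem}

Since $1/(e-1)>0.58$ and $2/\pi<0.64$, the floor of Algorithm 1 is within ten percent of optimal, in gradient norm, among all methods that use subexponentially many gradients. Beyond that range the error decays only logarithmically, and adding clients helps at most logarithmically.

\begin{theorem}[\textbf{When exact convergence is possible}]\label{thm:wiener}
Fix $d,n,\mu$ and $L,\Delta,\sigma>0$. Then $\Risk_T(\mu)\to0$ as $T\to\infty$ if and only if $\hat\mu(\omega)=\E e^{\mathrm i\langle\omega,\delta\rangle}$ is nonzero for every $\omega\in\R^d$.
\end{theorem}

\subsection{Proof-Sketch}
SGD drives $\E\langle\nabla f(x),\nabla f(x+\delta)\rangle$ down to zero. The curve $u\mapsto\nabla f(x+u\delta)$, viewed in $L^2(\mu)$, therefore turns through a right angle while travelling a distance at most $LD$. A quarter circle of that length has radius $2LD/\pi$, and a Wirtinger inequality shows that this curve is the worst case. The same geometry underlies the Mandelstam--Tamm speed limit \cite{mt}.

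For the matching lower bound we realize this circle as the gradient of a smooth function along a line. We place the function in one of many coordinate blocks and let the gradient noise imitate it in the others. The replies then have the same law whichever block is the true one.

Gaussian noise in high dimension keeps every query out of a ball of radius almost $D$. Inside that ball we rotate the gradient of a cone towards a hidden direction, which gives Theorem \ref{thm:gauss}(a). For part (b) we hide a shift in a periodic function, using the near-uniformity of a Gaussian modulo a lattice \cite{mr}. A lattice that has no short vectors, and whose dual has none either, gives the sharp dependence on $d$. Theorem \ref{thm:wiener} follows from duality and Wiener's theorem. Hidden random directions and smooth interpolation are established tools for lower bounds \cite{arjevani,drori}. Complete proofs are in the appendices.

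\section{Examples}
\textit{Parameter mixing on a graph.} In FedNDL1 and FedNDL2, client $i$ evaluates its gradient at a received mixture $\sum_jw_{ij}(m_j+\delta_j)$ of its neighbors' messages $m_j$. The client knows this point, so the disclosure allowed in Theorem \ref{thm:gauss}(a) is needed.

\begin{corollary}\label{cor}
Consider any protocol whose gradients, apart from those at $0$, are evaluated at points $y_i+\sum_jw_{ij}\delta_j$. Suppose that the $\delta_j\sim\mathcal N(0,D^2I/d)$ are fresh and independent, that $y_i$ and the weights depend only on the past, and that $\sum_jw_{ij}^2\ge\bar w$. If $\Delta\ge50\bar wLD^2$, $d\ge1/c_\alpha$ and $nT\le e^{c_\alpha d}$, then on some instance its output satisfies
\[
\E\|\nabla f(\hat x)\|^2\ge(1-\alpha)\frac{\bar w\,L^2D^2}{(e-1)^2}.
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:gauss}(a) with $\bar wD^2$ in place of $D^2$.
\end{proof}

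By Cauchy--Schwarz, every mixing matrix admits $\bar w=1/3$ on the ring, $1/5$ on the torus and $1/n$ on the complete graph. This agrees with the ordering of the three topologies observed in \cite{source}. Step-size schedules, momentum, multi-round gossip and Chebyshev acceleration cannot remove the floor, because the last exchange before a gradient evaluation still contributes fresh noise.

\textit{Other noise laws.} By Theorem \ref{thm:wiener}, independent Laplace coordinates permit exact convergence. Uniform or two-point coordinates do not, however small their variance.

\subsection{Discussion}
In high dimension, keeping the rate $(nT)^{-1/2}$ requires Gaussian parameter noise of variance $O((nT)^{-1/2})$, and this is also sufficient. Gradient noise of constant variance is harmless to that rate. The need to control downlink noise \cite{wei,upadhyay} is therefore shared by all algorithms.

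Here $D^2$ is the variance of the noise that reaches the gradient computation. Coding, repetition and damped mixing with a clean local copy \cite{srivastava,shah} reduce that variance, so they do not contradict our bounds. Our upper bounds use a coordinator with a clean iterate and do not count the communication needed to emulate one on a graph.

\section{Conclusion and Future Work}
We proved that parameter noise is harder than gradient noise for every algorithm. We found the optimal constant in the error floor, the minimax rate for Gaussian noise, and the laws that permit exact convergence. The high-dimensional constant for Gaussian noise remains open between $1/(e-1)^2$ and $4/\pi^2$. It is also open whether $4/\pi^2$ remains optimal over all noise laws when gradients are exact.

\begin{thebibliography}{99}\small
\bibitem{source} V. P. Chellapandi, A. Upadhyay, A. Hashemi, S. H. \.Zak, ``On the convergence of decentralized federated learning under imperfect information sharing,'' arXiv:2303.10695, 2023.
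\bibitem{nmut} V. P. Chellapandi, A. Upadhyay, A. Hashemi, S. H. \.Zak, ``FedNMUT---Federated noisy model update tracking convergence analysis,'' arXiv:2403.13247, 2024.
\bibitem{amiri} M. M. Amiri, D. G\"und\"uz, S. R. Kulkarni, H. V. Poor, ``Convergence of federated learning over a noisy downlink,'' \emph{IEEE Trans. Wireless Commun.}, 2022.
\bibitem{wei} X. Wei, C. Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' \emph{IEEE Trans. Cogn. Commun. Netw.}, 2022.
\bibitem{upadhyay} A. Upadhyay, A. Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' \emph{IEEE Access}, 2023.
\bibitem{airplan} K. Attaluri, R. P. Diaz-Redondo, M. Fernandez Veiga, ``Air-Plan: Query-optimized topology selection for over-the-air decentralized federated learning,'' arXiv:2607.04254, 2026.
\bibitem{ajalloeian} A. Ajalloeian, S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
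\bibitem{srivastava} K. Srivastava, A. Nedi\'c, ``Distributed asynchronous constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2011.
\bibitem{shah} S. M. Shah, R. Bollapragada, ``A stochastic gradient tracking algorithm for decentralized optimization with inexact communication,'' arXiv:2307.14942, 2023.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{jha} S. K. Jha, P. Mayekar, H. Tyagi, ``Fundamental limits of over-the-air optimization: Are analog schemes optimal?'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2022.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{berkson} J. Berkson, ``Are there two regressions?'' \emph{J. Amer. Statist. Assoc.}, 1950.
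\bibitem{dupac} V. Dupa\v c, F. Kr\'al, ``Robbins--Monro procedure with both variables subject to experimental error,'' \emph{Ann. Math. Statist.}, 1972.
\bibitem{ramdas} A. Ramdas, B. P\'oczos, A. Singh, L. Wasserman, ``An analysis of active learning with uniform feature noise,'' \emph{AISTATS}, 2014.
\bibitem{stefanski} L. Stefanski, R. J. Carroll, ``Deconvoluting kernel density estimators,'' \emph{Statistics}, 1990.
\bibitem{fan} J. Fan, ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Ann. Statist.}, 1991.
\bibitem{mt} L. Mandelstam, I. Tamm, ``The uncertainty relation between energy and time in non-relativistic quantum mechanics,'' \emph{J. Phys. (USSR)}, 1945.
\bibitem{mr} D. Micciancio, O. Regev, ``Worst-case to average-case reductions based on Gaussian measures,'' \emph{SIAM J. Comput.}, 2007.
\bibitem{drori} Y. Drori, O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' \emph{ICML}, 2020.
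\bibitem{wells} J. C. Wells, ``Differentiable functions on Banach spaces with Lipschitz derivatives,'' \emph{J. Differential Geom.}, 1973.
\bibitem{mh} J. Milnor, D. Husemoller, \emph{Symmetric Bilinear Forms}, Springer, 1973, Ch.~II, \S9.
\bibitem{rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991, Ch.~9.
\end{thebibliography}

\appendix
\section{Theorems and Lemmas Used}
Rescaling the argument and the values of $f$ lets us assign any positive values to $L$ and $D$. The error and $\sigma^2$ then scale as $L^2D^2$, and $\Delta$ scales as $LD^2$. We use three published theorems.

\medskip\noindent\textbf{Wells' extension theorem} \cite{wells}. Let $E\subset\R^d$ be closed, and let $\phi:E\to\R$ and $G:E\to\R^d$. For $z,z'\in E$ put
\begin{align*}
\mathcal E(z,z')&=\phi(z')-\phi(z)-\tfrac12\langle G(z)+G(z'),z'-z\rangle,\\
\mathcal S_L(z,z')&=L\|z'-z\|^2-L^{-1}\|G(z')-G(z)\|^2-4|\mathcal E(z,z')| .
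\end{align*}
If $\mathcal S_L\ge0$ on $E\times E$, then some $L$-smooth function on $\R^d$ has value $\phi$ and gradient $G$ on $E$.

\medskip\noindent\textbf{Conway--Thompson theorem} \cite{mh}. There is an absolute $c>0$ such that every $\R^d$ contains a self-dual lattice whose nonzero vectors have length at least $c\sqrt d$.

\medskip\noindent\textbf{Wiener's theorem} \cite{rudin}. If $k\in L^1(\R^d)$ has a nowhere vanishing Fourier transform, $b\in L^\infty(\R^d)$ and $k*b=0$, then $b=0$ almost everywhere.

\medskip
The next two lemmas serve both Theorem \ref{thm:gauss}(b) and Theorem \ref{thm:wiener}. Let $H_r$ be the Huber function: $H_r(0)=0$, and $\nabla H_r(x)$ is the projection of $x$ onto the ball of radius $r$. It is nonnegative and $1$-smooth.

\begin{lemma}\label{lem:two}
Let $f_\pm=(H_r+h_\pm)/2$, where $\|\nabla h_\pm\|\le r/4$ everywhere and $\|\nabla h_+-\nabla h_-\|\ge r/4$ on the ball $\|x\|\le r/2$. Suppose that, for every query, the replies under $f_+$ and $f_-$ are within total variation distance $1/(2nT)$. Then every algorithm has error at least $r^2/512$ on one of the two instances.
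\end{lemma}
\begin{proof}
Outside the ball, both gradients have norm at least $r/8$. Inside it, they differ by at least $r/8$. Hence
\[
\tfrac12\big(\|\nabla f_+(x)\|^2+\|\nabla f_-(x)\|^2\big)\ge r^2/256\qquad\text{for all }x .
\]
Coupling the $nT$ replies one at a time makes the two outputs equal with probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:dec}
Suppose that the shifts in Algorithm 2 satisfy $\E\|Y_i\|^2\le S^2$, and that
\begin{equation}\label{eq:kant}
\Big|\int b\,d(\nu*\mu)-b(0)\Big|\le r\qquad\text{for every $1$-Lipschitz }b:\R^d\to\R .
\end{equation}
Let $V=\sigma^2+2B^2+2L^2(S^2+D^2)$ and $\eta=1/(4LN^2\sqrt T)$. Then
\[
\E\|\nabla f(x^{(\tau)})\|^2\le2L^2r^2+\frac{16N^2L\Delta+V}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Condition on the current iterate $x$. The search direction has mean $\int\nabla f(x+y)\,d(\nu*\mu)(y)$. Applying \eqref{eq:kant} to each directional derivative shows that this mean is within $Lr$ of $\nabla f(x)$. The variance is at most
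\[
\frac{N^2}{n}\sum_i\Big(\sigma^2+\E\|\nabla f_i(x+Y_i+\delta_i)\|^2\Big)\le N^2\big(2\|\nabla f(x)\|^2+V\big).
\]
Since $N\ge1$ and $L\eta N^2\le1/4$, smoothness gives for the next iterate $x^+$
\[
\E f(x^+)\le f(x)-\frac\eta4\|\nabla f(x)\|^2+\frac\eta2L^2r^2+\frac{L\eta^2N^2V}{2}.
\]
Sum over the rounds and divide by $\eta T/4$.
\end{proof}

\section{Proof for Theorem \ref{thm:floor}}
\subsection*{Part (a)}
We first show that every Lipschitz curve $\gamma:[0,1]\to\R^d$ satisfies
\begin{equation}\label{eq:wirt}
\int_0^1\|\gamma\|^2\le\frac4{\pi^2}\int_0^1\|\gamma'\|^2+\frac4\pi\langle\gamma(0),\gamma(1)\rangle .
\end{equation}
Let $Q(\gamma)=\int_0^1\big(\|\gamma'\|^2-\frac{\pi^2}4\|\gamma\|^2\big)$ and $\gamma_0(u)=\gamma(0)\cos\frac{\pi u}2+\gamma(1)\sin\frac{\pi u}2$. The difference $\gamma-\gamma_0$ vanishes at both ends, and $\gamma_0''=-\frac{\pi^2}4\gamma_0$. Integration by parts therefore gives
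\[
Q(\gamma)=Q(\gamma_0)+Q(\gamma-\gamma_0),\qquad
Q(\gamma_0)=\big[\langle\gamma_0,\gamma_0'\rangle\big]_0^1=-\pi\langle\gamma(0),\gamma(1)\rangle .
\]
Wirtinger's inequality gives $Q(\gamma-\gamma_0)\ge0$, which proves \eqref{eq:wirt}.

Let $F(x)=\E f(x+\delta)$. Apply \eqref{eq:wirt} to $\gamma(u)=\nabla f(x+u\delta)$, whose speed is at most $L\|\delta\|$, and average over $\delta$:
\begin{equation}\label{eq:seg}
\E\|\nabla f(x+U\delta)\|^2\le\frac4{\pi^2}L^2D^2+\frac4\pi\langle\nabla f(x),\nabla F(x)\rangle .
\end{equation}
Expanding $\|\nabla f(x)-\nabla F(x)\|^2\le L^2D^2$ gives the companion bound
\begin{equation}\label{eq:plain}
\|\nabla f(x)\|^2\le L^2D^2+2\langle\nabla f(x),\nabla F(x)\rangle .
\end{equation}

The function $F$ is $L$-smooth, and $F(0)-\inf F\le\Delta'$. The averaged reply has mean $\nabla F(x^{(t)})$ and variance at most $v=(\sigma^2+L^2D^2)/n$. Take $\eta=\min\{1/L,\sqrt{2\Delta'/(LvT)}\}$. Telescoping the smoothness inequality for $F$ gives
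\[
\E\|\nabla F(x^{(\tau)})\|^2\le\frac{2\Delta'}{\eta T}+L\eta v\le\varrho_T .
\]
Telescoping it for $f$ along the same iterates gives
\[
\E\langle\nabla f(x^{(\tau)}),\nabla F(x^{(\tau)})\rangle
\le\frac{\Delta}{\eta T}+\frac{L\eta v}2+\frac{L\eta}2\,\E\|\nabla F(x^{(\tau)})\|^2\le\varrho_T .
\]
Substituting into \eqref{eq:seg} and \eqref{eq:plain} proves (a).

\subsection*{The building block}
For the lower bounds take $L=D=1$.

\begin{lemma}\label{lem:block}
Let $\Gamma:\R\to\R^2$ be $1$-Lipschitz, with $\|\Gamma\|\le1$ and $\Gamma(p+2)=-\Gamma(p)$. There is a $1$-smooth $h:\R\times\R^2\to\R$ with
\[
h(p+2,q)=-h(p,q),\quad h(p,0)=0,\quad\nabla h(p,0)=(0,\Gamma(p)),\quad\|\nabla h\|\le2,\quad|h|\le3 .
\]
\end{lemma}
\begin{proof}
Prescribe the stated value and gradient on the axis $q=0$, and zero value and gradient on $\|q\|\ge3$. For two points of the axis, $\mathcal E=0$, and $\mathcal S_1\ge0$ because $\Gamma$ is $1$-Lipschitz. For an axis point and an outer point $(p',q')$,
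\[
\mathcal S_1\ge\|q'\|^2-1-2\|q'\|\ge0 .
\]
For two outer points the condition is trivial. Wells' theorem gives a $1$-smooth extension $h_0$. Every such extension has gradient norm at most $\min\{1+\|q\|,(3-\|q\|)_+\}\le2$, and hence absolute value at most $3$.

The averages $h_J(p,q)=J^{-1}\sum_{j=0}^{J-1}(-1)^jh_0(p+2j,q)$ are $1$-smooth extensions of the same data, and $|h_J(p+2,q)+h_J(p,q)|\le6/J$. By Arzel\`a--Ascoli, a subsequence converges locally in $C^1$. Its limit is the required $h$.
\end{proof}

Put $M=m+1$ and $\lambda=m^{-1/3}$. Below, the $s_l$ are independent uniform signs.

\subsection*{Part (b)}
Let $\epsilon=2/\pi$, and apply Lemma \ref{lem:block} to $\Gamma(p)=\epsilon(\cos\frac{\pi p}2,\sin\frac{\pi p}2)$. Write $x=(p,q_1,\dots,q_M)\in\R^{2M+1}$, and let $\mathbf e$ be the unit vector of the coordinate $p$. Let $\mu$ be uniform on $\{\mathbf e,-\mathbf e\}$. Set $\psi_l(x)=(1-\lambda)h(p,q_l)$. In instance $k\in\{1,\dots,M\}$, every client has
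\[
f^{(k)}(x)=\psi_k(x)+\frac\lambda2\sum_{l=1}^M\|q_l\|^2,\qquad
\widetilde\nabla f^{(k)}=\nabla f^{(k)}+\sum_{l\ne k}s_l\nabla\psi_l .
\]
The function is $1$-smooth, its initial gap is at most $3$, and the stochastic gradient is unbiased with variance at most $4m$.

Write $\delta=s\mathbf e$. Antiperiodicity gives $\nabla\psi_l(x+s\mathbf e)=s\nabla\psi_l(x+\mathbf e)$, so the reply to the query $x$ is
\[
\lambda(0,q_1,\dots,q_M)+s\nabla\psi_k(x+\mathbf e)+\sum_{l\ne k}ss_l\nabla\psi_l(x+\mathbf e).
\]
The $M$ signs in this expression are independent and uniform. The law of each reply, and therefore the law of the output, does not depend on $k$.

The $(p,q_k)$ component of $\nabla f^{(k)}$ is $1$-Lipschitz and has norm $(1-\lambda)\epsilon$ when $q_k=0$. Every other block contributes $\lambda^2\|q_l\|^2$ to the squared norm. Hence, at every $x$,
\begin{align}
\frac1M\sum_{k=1}^M\|\nabla f^{(k)}(x)\|^2
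&\ge\frac1M\sum_{k=1}^M\Big[\big((1-\lambda)\epsilon-\|q_k\|\big)_+^2+m\lambda^2\|q_k\|^2\Big]\notag\\
&\ge\frac{(1-\lambda)^2}{1+\lambda}\,\epsilon^2\ \ge\ (1-3\lambda)\epsilon^2 .\label{eq:avg}
\end{align}
The second inequality minimizes each bracket over $\|q_k\|$, using $m\lambda^2=1/\lambda$. Integrating against the common law of the output proves (b).

\subsection*{Part (c)}
Apply Lemma \ref{lem:block} to the $4$-periodic map with $\Gamma(p)=(1-|p|,0)$ on $[-2,2]$. Write $x=(u_1,\dots,u_M)$ with $u_l\in\R^3$. Let $\mathbf e=(1,0,0)$ and $\psi(u)=(1-\lambda)h(u)+\frac\lambda2\|u\|^2$. In instance $k$, the noise adds $\pm\mathbf e$, with equal probabilities, to block $k$ only, and
\[
f^{(k)}(x)=\psi(u_k)+\frac\lambda2\sum_{l\ne k}\|u_l\|^2 .
\]
The stochastic gradient equals $\nabla\psi(u_k)$ in block $k$. In each block $l\ne k$ it equals
\[
\nabla\psi(u_l+s_l\mathbf e)=\lambda u_l+s_l\big[(1-\lambda)\nabla h(u_l+\mathbf e)+\lambda\mathbf e\big].
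\]
It is unbiased with variance at most $4m$, and smoothness and the initial gap are as in (b). For every $k$, the reply to $x$ has the law of $(\nabla\psi(u_l+s_l\mathbf e))_{l=1}^M$. Since $\|\nabla\psi(0)\|=1-\lambda$, inequality \eqref{eq:avg} holds with $\epsilon=1$ and $u_k$ in place of $q_k$. This proves (c).\qed

\section{Proof for Theorem \ref{thm:gauss}}
\subsection*{Part (a)}
\textbf{Step 1: a radial profile.} Let $R=e-1$. For $r=e-e^t$ with $t\in[0,1]$, set $a(r)=e^t(1-t)$. For $r\ge R$, set $a(r)=1$. Then $a(0)=0$, and $a'(r)=t$ on $[0,R]$. Thus $a$ is nondecreasing, concave and $1$-Lipschitz, with $0\le a(r)\le\min\{r,1\}$. Put $b=\sqrt{1-a^2}$ and $A(r)=\int_0^ra$. For a unit vector $v$ and $z=r\hat z$ with $\|\hat z\|=1$, define
\[
\phi(z)=A(r),\qquad G(z)=a(r)\hat z+b(r)v .
\]
On the hyperplane $v^\perp$ we have $\|G\|=1$. We claim that $\mathcal S_1\ge0$ there.

First take two points on one ray, with radii $e-e^{t_1}$ and $e-e^{t_2}$, where $0\le t_1\le t_2\le1$. Write $a_i,b_i$ for the corresponding values. Integration gives
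\[
4|\mathcal E|=e^{2t_2}-e^{2t_1}-2e^{t_1+t_2}(t_2-t_1),
\]
and the squared distance between the two gradients is $2-2a_1a_2-2b_1b_2$. Therefore
\[
\tfrac12\mathcal S_1=b_1b_2+e^{2t_1}-1-t_1e^{t_1}e^{t_2}(2-t_2).
\]
This vanishes if $t_1=0$ or $t_2=t_1$. For $t_1>0$, its derivative in $t_2$ is
\[
a_2b_1\Big(\frac{t_2e^{t_2}}{b_2}-\frac{t_1e^{t_1}}{b_1}\Big).
\]
The derivative is nonnegative, because
\[
\Big(\frac{b}{te^t}\Big)^2=\frac{e^{-2t}-(1-t)^2}{t^2}=4\int_0^1(1-u)e^{-2tu}\,du-1
\]
decreases in $t$. So $\mathcal S_1\ge0$ for these pairs.

Next take radii $r\le R\le r'$ on one ray. Moving the outer point from $R$ to $r'$ leaves its gradient unchanged. It raises $4|\mathcal E|$ by $2(r'-R)(1-a(r))$ and the squared distance by at least $2(r'-R)(R-r)$. Since $1-a(r)\le R-r$, the condition persists. It is immediate when both radii exceed $R$.

Finally, take radii $r_1,r_2$ and directions with inner product $\kappa$. Compared with $\kappa=1$, the first two terms of $\mathcal S_1$ gain $2(1-\kappa)(r_1r_2-a_1a_2)$, while $4|\mathcal E|$ grows by at most $2(1-\kappa)|a_1r_2-a_2r_1|$. The gain is at least as large, since $(r_1\mp a_1)(r_2\pm a_2)\ge0$. This proves the claim.

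\medskip\noindent\textbf{Step 2: extension.} Fix $\beta\in(0,1)$, let $\theta=\beta^3/8$, and define
\[
E_v=\big\{\|z\|\ge R+\beta,\ |\langle v,z\rangle|\le\theta\|z\|\big\}\cup\big\{\|z\|\ge11\big\}.
\]
On $E_v$ we have $G(z)=\hat z$. We check that $\mathcal S_{1+\beta}\ge0$ on $v^\perp\cup E_v$. The calculation of Step 1 also covers any two points of norm at least $R$, because $b=0$ at both. It remains to consider $z\in v^\perp$ with $\|z\|<R$ and $z'\in E_v$. Write $\ell=\|z'-z\|$.

If $\|z'\|\ge11$, then $\ell\ge9$ and $|\mathcal E|\le2\ell$, so $\mathcal S_1\ge\ell^2-4-8\ell\ge0$. Otherwise $|\langle v,\hat z'\rangle|\le\theta$ and $\ell\ge\beta$. The only terms absent from Step 1 are those containing $\langle v,\hat z'\rangle$. They lower $\mathcal S_1$ by at most
\[
2\theta(1+\|z'\|)\le2\theta(e+\ell)\le8\theta\ell^2/\beta^2=\beta\ell^2 .
\]
Hence $\mathcal S_{1+\beta}\ge\mathcal S_1+\beta\ell^2\ge0$.

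Wells' theorem gives a $(1+\beta)$-smooth extension $f_v$. We take all the $f_v$ to be rotations of one function. Outside the ball of radius $11$ we have $f_v\ge0$. Inside it, smoothness at the origin gives $f_v\ge-11-121$. Translate the problem so that the initial point is a fixed vector of norm $11$. The gradient there does not depend on $v$, and the initial gap is at most $143$. We use the normalization
\[
L=1+\beta,\qquad D=R+2\beta ,
\]
for which $143\le50LD^2$.

\medskip\noindent\textbf{Step 3: the direction stays hidden.} Run the algorithm with the exact gradients of $A(\|z\|)$, and draw $v$ uniformly from the sphere, independently of this run. A centered Gaussian gives the most mass, among balls of a given radius, to the centered ball. By the chi-square tail bound, each evaluation point therefore has norm less than $D-\beta$ with conditional probability at most $e^{-c'd}$, where $c'>0$ depends only on $\beta$. Each evaluation point, and also the output, violates $|\langle v,z\rangle|\le\theta\|z\|$ with probability at most $2e^{-d\theta^2/2}$.

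Thus, except with probability
\begin{equation}\label{eq:fail}
nTe^{-c'd}+2(nT+1)e^{-d\theta^2/2},
\end{equation}
all evaluation points lie in $E_v$ and $|\langle v,\hat x\rangle|\le\theta\|\hat x\|$. On this event, the run on $f_v$ with the same randomness is identical. This is true whether or not the noise is disclosed, and the union bound needs no independence across clients.

On the same event, either $\hat x\in E_v$, or $\hat x$ is within $3\theta$ of $v^\perp$. In both cases $\|\nabla f_v(\hat x)\|\ge1-6\theta$. As $\beta\to0$ we have $LD\to e-1$ and $\theta\to0$. Choose $\beta$ small in terms of $\alpha$, and then $c_\alpha$ so small that \eqref{eq:fail} is at most $\alpha/2$. Averaging over $v$ proves (a).

\subsection*{Part (b), lower bound}
Take $L=1$. Rescale the Conway--Thompson lattice. For any $r>0$ this gives a lattice $\Lambda$ of minimum distance at least $4r$ whose frequency lattice
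\[
\Lambda^*=\{\omega:\langle\omega,y\rangle\in2\pi\mathbb Z\text{ for all }y\in\Lambda\}
\]
has minimum distance at least $\Omega=c_0d/r$, for an absolute $c_0\in(0,1]$. Choose
\[
K=2d+\log(8nT),\qquad r^2=\frac{c_0^2\,d\,D^2}{2K}\le D^2 ,
\]
so that $D^2\Omega^2/(2d)=K$.

Let $\psi(x)=-\int_{\|x\|}^\infty\min\{u,(2r-u)_+\}\,du$. This function is $1$-smooth, is supported in the ball of radius $2r$, and takes values in $[-r^2,0]$. Its gradient has norm at most $r$ and equals $x$ when $\|x\|\le r$. For a fixed unit vector $\mathbf e$, set
\[
h(x)=\frac14\sum_{y\in\Lambda}\psi(x-y),\qquad h_\pm(x)=h(x\mp r\mathbf e/2).
\]
The supports have disjoint interiors, so $h$ is $1$-smooth and $\|\nabla h\|\le r/4$. For $\|x\|\le r/2$ we have $\nabla h_\pm(x)=(x\mp r\mathbf e/2)/4$. The gradient conditions of Lemma \ref{lem:two} therefore hold.

Give every client the loss $f_\pm=(H_r+h_\pm)/2$. Its stochastic gradient is $\nabla H_r$ or $\nabla h_\pm$, with probability $1/2$ each. The variance and the initial gap are both at most $r^2$.

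A reply of the first kind has the same law in both instances. A reply of the second kind is the function $\nabla h$ of the point $x+\delta\mp r\mathbf e/2$ modulo $\Lambda$. By its Fourier series, the density of that point relative to the uniform law on $\R^d/\Lambda$ differs from $1$ by at most
\[
\sum_{\omega\in\Lambda^*\setminus\{0\}}e^{-D^2\|\omega\|^2/(2d)}
\le\sum_{j\ge1}(2j+3)^de^{-j^2K}
\le\sum_{j\ge1}\big(5^de^{-K}\big)^j\le\frac1{4nT}.
\]
The first inequality uses a volume bound: at most $(2j+3)^d$ frequencies have norm in $[j\Omega,(j+1)\Omega)$. Lemma \ref{lem:two} gives $\Risk_T(\mu)\ge r^2/512$, as required.

\begin{remark}
Local computation does not remove this bound. For even $n$, give $H_r$ to half of the clients and $h_\pm$ to the others, so that $\sigma=0$ and $B\le LD$. The proof is unchanged if each client returns its entire shifted loss $y\mapsto f_i(x+\delta+y)$. It therefore covers model updates produced by any number of local gradient, proximal or Newton steps from the received parameters.
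\end{remark}

\subsection*{Part (b), upper bound}
Fix an even probability density $k$ on $\R$ whose characteristic function $\hat k$ is smooth and supported in $[-1,1]$. The normalized autocorrelation of a smooth even bump is such a $\hat k$, and $k$ has finite variance. For $\lambda\ge1$, let $\nu_1$ be the real function with Fourier transform $\hat k(u)e^{\lambda u^2/2}$. Then $\int\nu_1=1$ and $\nu_1*\mathcal N(0,\lambda)=k$.

The derivatives of this transform up to order four are $O(\lambda^4e^{\lambda/2})$, and hence so is $(1+y^4)|\nu_1(y)|$. For an absolute constant $C_1$ it follows that
\[
\int(1+y^2)|\nu_1(y)|\,dy\le e^{C_1\lambda}.
\]
Let $\nu$ be the image of $\nu_1^{\otimes d}$ under multiplication by $D/\sqrt{\lambda d}$. Then $\nu*\mu$ is the image of $k^{\otimes d}$ under the same map. It is a probability measure with second moment $O(D^2/\lambda)$. Lemma \ref{lem:dec} applies with
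\[
r^2=O(D^2/\lambda),\qquad N\le e^{C_1\lambda d},\qquad S^2\le D^2e^{C_1\lambda}.
\]
If $\log T\ge8C_1d$, take $\lambda=\log T/(8C_1d)$. Then $N^2\le T^{1/4}$ and $S^2\le D^2T^{1/4}$, which gives the stated bound. If $\log T<8C_1d$, the bound follows from Theorem \ref{thm:floor}(a).\qed

\section{Proof for Theorem \ref{thm:wiener}}
\textbf{Necessity.} Take $L=1$ and suppose that $\hat\mu(\omega)=0$. Then $\omega\ne0$. Let
\[
r=\min\Big\{\frac1{\|\omega\|},\ \sigma,\ \Delta\|\omega\|\Big\},\qquad
h_\pm(x)=\pm\frac{r\sin\langle\omega,x\rangle}{4\|\omega\|},\qquad
f_\pm=\frac{H_r+h_\pm}{2}.
\]
These functions satisfy Assumption \ref{as1}. They also satisfy the gradient conditions of Lemma \ref{lem:two}, since $\cos\langle\omega,x\rangle\ge1/2$ for $\|x\|\le r/2$.

With probability $1/2$, let the stochastic gradient at $z$ be $\nabla H_r(z)$. Otherwise let it be $sr\omega/(4\|\omega\|)$, where $s\in\{-1,1\}$ has mean $\pm\cos\langle\omega,z\rangle$. This vector is unbiased and has norm at most $r\le\sigma$. For every query $x$,
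\[
\E\cos\langle\omega,x+\delta\rangle=\operatorname{Re}\big(e^{\mathrm i\langle\omega,x\rangle}\hat\mu(\omega)\big)=0 .
\]
So $s$ is a fair sign in both instances, and the replies have identical laws. Lemma \ref{lem:two} gives $\Risk_T(\mu)\ge r^2/512$ for every $T$.

\medskip\noindent\textbf{Sufficiency.} Suppose that $\hat\mu$ has no zero. By Lemma \ref{lem:dec}, it is enough to find, for every $r>0$, a finitely supported $\nu$ of mass one that satisfies \eqref{eq:kant}.

On finite signed measures with a finite first moment, consider the seminorm
\[
\|\zeta\|_*=\sup\Big\{\int b\,d\zeta:\ b(0)=0,\ b\text{ is $1$-Lipschitz}\Big\}.
\]
Finitely supported measures are dense for it. Condition \eqref{eq:kant} says that $\|\nu*\mu\|_*\le r$. If this were impossible for some $r$, the Hahn--Banach theorem would give a bounded linear functional equal to $1$ on the affine space of all such measures $\nu*\mu$.

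Let $b(y)$ be the value of this functional on the point mass at $y$. Then $b$ is Lipschitz and $b(0)=0$. By density, the functional is integration against $b$, so
\[
\E\,b(y+\delta)=1\qquad\text{for all }y .
\]
For each $u\in\R^d$, the function $b_u=b(\cdot+u)-b$ is bounded and continuous, and $\E\,b_u(y+\delta)=0$ for all $y$. Let $k$ be the density of $-\delta$ plus an independent standard Gaussian vector. Then $k*b_u=0$, and the Fourier transform of $k$ has no zero. Wiener's theorem gives $b_u=0$ for every $u$. Hence $b\equiv b(0)=0$, which contradicts $\E\,b(\delta)=1$.\qed

\end{document}
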